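\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,bm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\I{\mathbb{I}}
\def\Gsn{\mathcal{N}}
\def\Gh{\widehat{\mathcal{G}}}
\def\Ph{\widehat{\mathcal{P}}}
\def\ba{\bm{a}}
\def\bphi{\bm{\phi}}
\def\bmu{\bm{\mu}}

\begin{document}
\title{The Price of False Positives and False Negatives in Linear Causal Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how errors in a causal graph affect the regret of linear Gaussian causal bandits with soft interventions. The true graph has $N$ nodes and in-degree at most $d$, and the agent holds an estimated graph with $M\ge N$ edges, which may contain cycles. If the estimate has no false negatives, the minimax regret over $T$ steps is $\sqrt{dMT}$ up to logarithmic factors, in units of the scale of the reward. In particular, it is $N\sqrt{dT}$ when the graph is entirely unknown. No identifiability condition and no lower bound on the strength of edges or interventions is assumed. The rate is attained by testing each sub-graph separately, on epochs of random length. False negatives are far more expensive. One missing edge can force regret of order $N\sqrt T$, which for bounded degree equals the price of having no graph at all. For bounded degree, we also find the trade-off between trusting an estimate and guarding against its errors: at the optimum, the two regrets have product $N^2T$, up to logarithmic factors.
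\end{abstract}

\section{Introduction}
A causal graph lets a decision maker use the outcome of one intervention to evaluate many others. In practice the graph is an estimate. It has false positives, which are edges absent from the true graph, and false negatives, which are true edges that it omits. Peng, Zhang and Mitra \cite{peng} argue that false negatives are much more harmful to a causal bandit, and they design their CSL-UCB scheme around this asymmetry. Their evidence consists of simulations, a bias calculation, and a confidence bound that assumes no false negatives. They give no regret bound and leave sample complexity open.

We ask what each type of error costs the best possible policy. An unknown graph is the special case in which every edge is declared present, so the answer includes the minimax regret of the stationary problem in \cite{peng}.

\subsection{Related Work}
Causal bandits were formulated in \cite{llr}. For linear models with soft interventions and a known graph of depth $L$, regret bounds were obtained in \cite{varici}. The closest result for an unknown graph is due to Yan and Tajer \cite{yan}; see Table~\ref{tab:related}. Their algorithm first learns structure from the mean shifts caused by interventions. The cost of that phase is a term $RN$, where $R$ grows without bound as interventions weaken. These works bound the edge weights, whereas we bound the scale of the reward, and the bound of \cite{yan} can be smaller than ours on shallow graphs with strong interventions. For binary variables, \cite{feng} obtains regret of order $\sqrt T$ with a gap condition on the weights and $T^{2/3}$ without it. For hard interventions, full graph recovery is known to be unnecessary \cite{elahi} and sometimes harmful \cite{shah}.

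\begin{table}[t]
\centering
\caption{Linear Causal Bandits with Soft Interventions}
\label{tab:related}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|llll|}
\hline
Reference & Knowledge & Upper bound & Lower bound\\ \hline
\cite{varici} & Exact graph & $\tilde O(d^{L+1/2}\sqrt{NT})$ & $\Omega(d^{L/2-2}\sqrt T)$\\
\cite{yan} & No graph, strong interventions & $\tilde O((cd)^{L-1/2}\sqrt T+d+RN)$ & $\Omega(d^{L-3/2}\sqrt T)$\\
\cite{peng} & No graph, known noise means & none & none\\ \hline
This work & $M$ edges, no false negative & $\tilde O(\sqrt{dMT})$ & $\tilde\Omega(\sqrt{dMT})$\\
This work & No graph & $\tilde O(N\sqrt{dT})$ & $\tilde\Omega(N\sqrt{dT})$\\
This work & At most one false negative & $\tilde O(N\sqrt{dT})$ & $\Omega(N\sqrt T)$\\ \hline
\end{tabular}
\end{table}

The cost of guarding against a false causal assumption is studied in \cite{bilodeau,liu}. There the assumption is that an observed variable separates the action from the reward, and the trade-off is expressed through the number of arms, which here is $2^N$. Our lower bound on the trade-off applies the change-of-measure argument of \cite{pareto,bilodeau,liu} to a new family of models.

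Several tools have precedents. Testing a candidate mechanism by the invariance of its residual underlies invariant causal prediction \cite{icp}. Optimistic elimination by average residuals is used in reinforcement learning \cite{olive,ave}. Dividing effort evenly among time scales, as our epoch lengths do, is the idea behind universal restart schedules \cite{luby}. Lemma~\ref{lem:potential} is an eluder-type inequality \cite{russo}. Its proof combines the elliptical potential argument \cite{abbasi} with a subsampling idea used for sensitivity bounds \cite{musco}. Our main lower bound uses grouped features, as in sparse linear bandits \cite[Sec.~24.3]{book}. It also uses a hybrid argument like that of \cite{meisami} for value estimation on the cube, and a parity argument in the style of \cite{shaltiel}. We prove all the versions that we need.

\subsection{Approach and Contributions}
The main obstacle is that a falsely declared parent may be a descendant. Regression on the declared parents is then biased, and the data need not determine the orientation. We therefore treat a sub-graph, meaning a node with its incoming edges, only as a linear equation satisfied by the mean vector. The contributions are as follows.
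\begin{enumerate}
\item We give a sub-graph elimination scheme with regret $\tilde O(\sqrt{d(N+M)T})$ for every estimate without false negatives. It finds an intervention with expected gap $\varepsilon$ from $\tilde O(d(N+M)/\varepsilon^2)$ samples. Its confidence bound is a convex program, and it never searches over acyclic graphs.
\item We prove a matching lower bound for all $2\le d\le N$ and $N\le M\le N^2$. It holds even if a causal order and the noise distribution are known.
\item We show that one false negative can raise the minimax regret from $\tilde O(\sqrt{NT})$ to $\Omega(N\sqrt T)$. A policy that keeps the first rate when the estimate is correct suffers $\tilde\Omega(N^{3/2}\sqrt T)$ when one edge is missing.
\item We give a policy that attains this trade-off for bounded degree.
\end{enumerate}

Section~\ref{sec:model} sets up the problem. Sections~\ref{sec:elim} and~\ref{sec:select} develop the algorithm, and Section~\ref{sec:errors} establishes the cost of the two errors. The longer proofs are in the appendices.

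\section{System Model}\label{sec:model}
\subsection{The Causal Graphical Model}
We use the model of \cite{peng}. An intervention is a vector $\ba\in\{0,1\}^N$. Column $i$ of $\bm B_{\ba}$ is column $i$ of the observational weight matrix $\bm B^0$ if $a_i=0$, and of the interventional matrix $\bm B^1$ if $a_i=1$. The node values satisfy
\begin{equation}
\bm x=\bm B_{\ba}^\top\bm x+\bm\epsilon,\qquad \bm\epsilon\sim\Gsn(\bm\nu,\mathrm{diag}(\sigma_1^2,\dots,\sigma_N^2)).
\end{equation}
The parent set $\mathcal P_i$ consists of the nodes $j$ with $B^0_{ji}\ne0$ or $B^1_{ji}\neq0$, and the resulting graph is acyclic. With the flow matrix $\bm C_{\ba}=(\bm I-\bm B_{\ba})^{-1}$ we have $\bm x=\bm C_{\ba}^\top\bm\epsilon$.

\subsection{The Causal Bandit Model}
At step $t$ the agent selects $\ba^t$, observes a fresh sample $\bm x^t$, and earns $x^t_N$. Write $r_{\ba}=\E_{\ba}[x_N]$, $r^*=\max_{\ba}r_{\ba}$ and $\Delta(\ba)=r^*-r_{\ba}$. The regret is $R_T=\E\sum_{t\le T}\Delta(\ba^t)$.

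For $1\le d\le N$ and $\Gamma\ge1$, let $\mathcal M(d,\Gamma)$ be the class of models such that, for all $i,j,c,\ba$:
\begin{itemize}
\item[(A1)] $|\mathcal P_i|\le d$;
\item[(A2)] $|r_{\ba}|\le1$ and $\mathrm{Var}_{\ba}(x_N)\le1$;
\item[(A3)] $|B^c_{ji}|$, $|\nu_i|$, $1/\sigma_i$ and $(\E_{\ba}x_i^2)^{1/2}$ are at most $\Gamma$.
\end{itemize}
Condition (A2) fixes the unit of reward. The bound $\Gamma$ enters only through $\Lambda=\ln(NT\Gamma)$, and tildes hide powers of $\Lambda$. We take $N,T\ge2$. The agent knows $d$, $\Gamma$ and $T$, but not the weights, means or variances.

\subsection{The Estimated Graph}
The agent also receives a directed graph $\Gh$ with parent sets $\Ph_i\subseteq[N]\setminus\{i\}$ and $M=\sum_i|\Ph_i|$ edges. Cycles are allowed. An element of $\Ph_i\setminus\mathcal P_i$ is a \emph{false positive}, and an element of $\mathcal P_i\setminus\Ph_i$ is a \emph{false negative}. An agent without graph knowledge uses the complete directed graph, for which $N+M=N^2$.

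\section{Causal Sub-graph Elimination}\label{sec:elim}
\subsection{Sub-graphs as Linear Equations}
Let $\bm z=(1,\bm x)$, with coordinates $0,\dots,N$ and unit vectors $\bm e_j$, and let $\bmu_{\ba}=\E_{\ba}[\bm z]$. We encode the sub-graph of node $i$ in mode $c\in\{0,1\}$ by
\begin{equation}
\bm\theta_{i,c}=\sigma_i^{-1}\Bigl(\bm e_i-\nu_i\bm e_0-\sum_jB^c_{ji}\bm e_j\Bigr).
\end{equation}
Under every intervention $\ba$,
\begin{equation}\label{eq:residual}
\bm\theta_{i,a_i}^\top\bm z\sim\Gsn(0,1).
\end{equation}
Any vector that nearly solves these equations in the mean predicts the reward well.

\begin{prop}\label{prop:value}
For every $\ba$ and every $\bm m\in\mathbb R^{N+1}$ with $m_0=1$,
\begin{equation}\label{eq:value}
(m_N-r_{\ba})^2\le\sum_{i=1}^N(\bm\theta_{i,a_i}^\top\bm m)^2.
\end{equation}
\end{prop}
\begin{IEEEproof}
Write $\bm m=(1,\tilde{\bm m})$ and $\bm u=(\bm I-\bm B_{\ba})^\top\tilde{\bm m}-\bm\nu$, so that $u_i=\sigma_i\bm\theta_{i,a_i}^\top\bm m$. The last coordinate of the identity $\bm C_{\ba}^\top\bm u=\tilde{\bm m}-\bm C_{\ba}^\top\bm\nu$ reads
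\[
m_N-r_{\ba}=\sum_i[\bm C_{\ba}]_{iN}\,\sigma_i\,\bm\theta_{i,a_i}^\top\bm m .
\]
Apply the Cauchy--Schwarz inequality and $\sum_i[\bm C_{\ba}]_{iN}^2\sigma_i^2=\mathrm{Var}_{\ba}(x_N)\le1$.
\end{IEEEproof}

The candidates for node $i$ form the set $\Phi_i$ of vectors $\bphi$ that are supported on $\{0,i\}\cup\Ph_i$, have at most $d$ nonzero entries in $\Ph_i$, and satisfy $\|\bphi\|_\infty\le\Gamma^2$. If there is no false negative, then $\bm\theta_{i,c}\in\Phi_i$.

\subsection{Epochs of Random Length}
We keep sets $\mathcal C^s_{i,c}$ of surviving candidates, starting from $\mathcal C^1_{i,c}=\Phi_i$. In epoch $s$ the agent chooses an intervention $\ba^{(s)}$. It then draws an independent length $n_s\in\{1,\dots,T\}$ with
\begin{equation}\label{eq:length}
\P(n_s\ge n)=1/n,\qquad n=1,\dots,T.
\end{equation}
It plays $\ba^{(s)}$ for $n_s$ steps and computes the average $\bar{\bm z}^s$ of the observations. With $\zeta=\sqrt{2\ln(2NT^2)}$, it sets
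\begin{equation}\label{eq:update}
\mathcal C^{s+1}_{i,c}=\bigl\{\bphi\in\mathcal C^s_{i,c}:|\bphi^\top\bar{\bm z}^s|\le\zeta/\sqrt{n_s}\bigr\}\quad\text{for }c=a^{(s)}_i,
\end{equation}
and leaves the set of the other mode unchanged. In the analysis we let the process run for $T$ full epochs, which cover the first $T$ steps.

With a fixed length, a candidate whose mean residual is somewhat below the threshold could pass a great many tests. Under \eqref{eq:length}, a small mean residual $u$ is exposed with probability of order $u^2/\zeta^2$, although the expected length is at most $1+\ln T$. The next lemma makes this precise. Let $\psi(u)=\min\{u^2,1\}$.

\begin{lemma}\label{lem:survive}
Suppose that there is no false negative. There is a number $\beta=O(d\Lambda^2)$, $\beta\geq 1$, such that for any rule for choosing the interventions, with probability at least $1-3/T$, the following hold for all $s\le T$ and all $i,c$:
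\begin{enumerate}
\item[(a)] $\bm\theta_{i,c}\in\mathcal C^s_{i,c}$;
\item[(b)] every $\bphi\in\mathcal C^s_{i,c}$ satisfies $\displaystyle\sum_{s'<s:\ a_i^{(s')}=c}\psi(\bphi^\top\bmu_{\ba^{(s')}})\le\beta$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Given in Appendix~\ref{app:survive}.
\end{IEEEproof}
The proof applies a supermartingale bound to each point of a grid. Part (b) concerns the true means, which the agent never sees, and its bound depends on the number of false positives only through $\Lambda$.

\section{Intervention Selection under Uncertainty}\label{sec:select}
Define $w^s_{i,c}(\bm m)=\max\{|\bphi^\top\bm m|:\bphi\in\mathcal C^s_{i,c}\}$. The set $\mathcal C^s_{i,c}$ is compact and contains $\bm 0$, so this function is a seminorm. The index of an intervention is
\begin{equation}\label{eq:index}
U^s(\ba)=\min_{\bm m\in\{1\}\times[-\Gamma,\Gamma]^N}\Bigl\{m_N+\Bigl(\sum_{i=1}^N w^s_{i,a_i}(\bm m)^2\Bigr)^{1/2}\Bigr\}.
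\end{equation}
As long as the true sub-graphs survive, Proposition~\ref{prop:value} shows that every $\bm m$ gives an upper bound on $r_{\ba}$. The index is the best of these bounds.

\begin{algorithm}[t]
\caption{Sub-graph Elimination with Upper Confidence Bounds}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE The estimate $\Gh$ and the parameters $d,\Gamma,T$.
\STATE Set $\mathcal C^1_{i,c}=\Phi_i$ for all $i,c$.
\FOR{$s=1,2,\dots$ until $T$ steps have elapsed}
\STATE Choose $\ba^{(s)}$ to maximize $U^s(\ba)$, and draw $n_s$ from \eqref{eq:length}.
\STATE Play $\ba^{(s)}$ for $n_s$ steps, and update the sets by \eqref{eq:update}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The following deterministic inequality bounds how often a surviving candidate can have a large residual at the next intervention.

\begin{lemma}\label{lem:potential}
Let $\bmu^s,\bphi^s\in\mathbb R^D$, $s=1,\dots,n$, satisfy $\|\bmu^s\|_2\le X$, $\|\bphi^s\|_2\le Y$ and $\sum_{s'<s}\psi(\langle\bphi^s,\bmu^{s'}\rangle)\le\beta$ for every $s$, where $\beta\ge1$. Then
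\[
\sum_{s=1}^n\psi(\langle\bphi^s,\bmu^s\rangle)\le16\beta D\ln(1+nX^2Y^2).
\]
\end{lemma}
\begin{IEEEproof}
Given in Appendix~\ref{app:potential}.
\end{IEEEproof}
Random subsampling removes the truncation in $\psi$, after which a determinant argument applies. Together, the two lemmas give the regret bound.

\begin{theorem}\label{thm:upper}
There is a universal constant $C_0\ge8$ with the following property. For every model in $\mathcal M(d,\Gamma)$ and every estimate with $M$ edges and no false negative, Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:squares}
\E\sum_{t=1}^T\Delta(\ba^t)^2\le Q:=C_0\,d\,(N+M)\,\Lambda^4 .
\end{equation}
Consequently $R_T\le\min\{\sqrt{QT},\,Q/\Delta_{\min}\}$, where $\Delta_{\min}$ is the smallest positive gap. If $T\ge Q/\varepsilon^2$, an intervention drawn uniformly from $\ba^1,\dots,\ba^T$ has expected gap at most $\varepsilon$.
\end{theorem}
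\begin{IEEEproof}
Given in Appendix~\ref{app:upper}.
\end{IEEEproof}
The proof evaluates \eqref{eq:index} at the unknown mean of the chosen intervention.

\emph{Confounders and feedback.} The proof uses only Gaussianity, (A1), (A3), $|r_{\ba}|\le1$, \eqref{eq:residual} and \eqref{eq:value}. The theorem therefore remains true for correlated Gaussian noise and cyclic true graphs, provided that each $\bm I-\bm B_{\ba}$ is invertible and $\sum_i[\bm C_{\ba}]_{iN}^2\sigma_i^2\le1$. It also holds if only a subset of the interventions is permitted.

\emph{Complexity.} Problem \eqref{eq:index} is convex. Evaluating $w^s_{i,c}$ and a subgradient takes one linear program for each maximal support in $\Phi_i$. An index can thus be approximated in polynomial time when $d$ is fixed, and also when $d\ge\max_i|\Ph_i|$, as in the unrestricted case $d=N$. As in \cite{peng}, the indices are compared by enumerating the interventions.

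\section{Analysis of Graph Errors}\label{sec:errors}
In the lower bounds, $c_0>0$ and $N_0$ are universal constants, and we assume
\begin{equation}\label{eq:range}
N\ge N_0,\qquad T\ge N^5,\qquad\Gamma\ge N^2 .
\end{equation}
These bounds hold even if the policy is told $\bm B^0$, $\bm\nu$, the variances and a causal order.

\subsection{False Positives}
\begin{theorem}\label{thm:fp}
Assume \eqref{eq:range}, $2\le d\le N$ and $N\le M\le N^2$. There is an acyclic estimate $\Gh$ with at most $M$ edges such that every policy has
\[
R_T\ge c_0\frac{\sqrt{dMT}}{\ln^{3/2}(2d)}
\]
on some model in $\mathcal M(d,\Gamma)$ for which $\Gh$ has no false negative.
\end{theorem}
\begin{IEEEproof}
Given in Appendices~\ref{app:family} and~\ref{app:fp}.
\end{IEEEproof}
In the hard models, many sub-graphs compete for the reward. The best value of each is determined by parities of its parents' labels, so partial knowledge of its parents says almost nothing about whether it is the best one.

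By Theorems~\ref{thm:upper} and~\ref{thm:fp}, the minimax regret for the worst estimate with at most $M$ edges is $\tilde\Theta(\sqrt{dMT})$. In this sense each false positive adds about $d$ to $R_T^2/T$. Cycles in the estimate cost nothing beyond their edges. Without a graph the rate is $\tilde\Theta(N\sqrt{dT})$, and a known causal order does not improve it. With the exact graph, the regret is $\tilde O(d\sqrt{NT})$.

\subsection{False Negatives}
\begin{theorem}\label{thm:fn}
Assume \eqref{eq:range}.
\begin{enumerate}
\item[(a)] There is an acyclic $\Gh$ of in-degree at most $2$ such that the following holds for all $\rho\in[\sqrt{NT},N\sqrt T]$. If a policy has regret at most $\rho$ on all models in $\mathcal M(2,\Gamma)$ whose graph is $\Gh$, then it has regret at least $c_0N^2T/\rho$ on some model in $\mathcal M(2,\Gamma)$ whose graph is $\Gh$ plus one edge.
\item[(b)] For $1\le k<N$ there is an estimate such that every policy has regret at least $c_0N\sqrt{kT}/\ln^{3/2}(2k+2)$ on some model in $\mathcal M(k+1,\Gamma)$ with no false positive and at most $k$ false negatives per node.
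\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Given in Appendix~\ref{app:fn}.
\end{IEEEproof}
The proof hides the missing edge among order $N^2$ positions, which cannot be examined together without a loss in reward.

Taking $\rho=N\sqrt T$ in (a) shows that the possibility of one false negative forces worst-case regret $\Omega(N\sqrt T)$. For bounded $d$, this matches what Theorem~\ref{thm:upper} achieves after discarding the estimate. \emph{One false negative then costs as much as all possible false positives together.} Taking $\rho=\tilde O(\sqrt{NT})$ shows that a policy that gains fully from a correct estimate suffers $\tilde\Omega(N^{3/2}\sqrt T)$ when one edge is missing. The next theorem attains the curve between these two points.

\begin{theorem}\label{thm:frontier}
Let $\Gh$ have $M$ edges, and put $Q_0=C_0d(N+M)\Lambda^4$ and $Q_1=C_0dN^2\Lambda^4$. For every $\rho\in[\sqrt{Q_0T},\sqrt{Q_1T}]$ there is a policy whose regret is $O(Q_1T/\rho)$ on all of $\mathcal M(d,\Gamma)$, and $O(\rho)$ on those models for which $\Gh$ has no false negative.
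\end{theorem}
\begin{IEEEproof}
Given in Appendix~\ref{app:frontier}.
\end{IEEEproof}
The policy first finds a fallback without using the graph. It then trusts the estimate until its rewards fall too far behind the fallback. For bounded $d$ and $M=O(N)$, Theorems~\ref{thm:fn}(a) and~\ref{thm:frontier} agree up to logarithmic factors.

\section{Conclusions}
We have determined the minimax regret of linear causal bandits with an unknown graph, and its dependence on the number of false positives in an estimated graph. For bounded degree we have also determined the cost of false negatives. The asymmetry observed in \cite{peng} thus holds for the best possible policy, and it is polynomial in $N$.

The lower bounds concern the worst estimate of a given size and require $T\ge N^5$. With $k$ false negatives per node and $1\le k\ll d$, our bounds differ by a factor of about $\sqrt{d/k}$, and we leave that case open. We have not analyzed CSL-UCB itself or the non-stationary setting of \cite{peng}.

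\appendices
\section{Proof of Lemma~\ref{lem:survive}}\label{app:survive}
A standard Gaussian exceeds $\zeta$ in absolute value with probability at most $1/(NT^2)$. Condition on the past, on $\ba^{(s)}$ and on $n_s$. Then $\sqrt{n_s}\,\bm\theta_{i,c}^\top\bar{\bm z}^s$ is standard Gaussian for $c=a_i^{(s)}$. A union bound over $i$ and $s$ shows that (a) fails with probability at most $1/T$. Likewise, by (A3), except with probability $1/T$,
\begin{equation}\label{eq:zbound}
\|\bar{\bm z}^s\|_\infty\le\Gamma(1+\zeta)\le2\Gamma\zeta\quad\text{for all }s\le T.
\end{equation}

Let $\delta=1/(2(d+2)\Gamma\sqrt T)$, and let $\Phi_i'$ be the set of points of $\Phi_i$ with entries in $\delta\mathbb Z$. Then $|\Phi'_i|\le N^d(1+2\Gamma^2/\delta)^{d+2}$, so
\[
\kappa:=\ln\bigl(2NT\max_i|\Phi_i'|\bigr)=O(d\Lambda).
\]
Fix $i,c$ and $\bphi'\in\Phi_i'$. Say that $\bphi'$ \emph{fails} in epoch $s$ if $a_i^{(s)}=c$ and $|\bphi'^\top\bar{\bm z}^s|>2\zeta/\sqrt{n_s}$. Let $P_s$ be the probability of this event given the past and $\ba^{(s)}$.

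Suppose that $a_i^{(s)}=c$ and $u=\bphi'^\top\bmu_{\ba^{(s)}}\neq0$. Given $n_s$, the variable $\bphi'^\top\bar{\bm z}^s$ is symmetric about $u$. Its absolute value is therefore at least $|u|$ with probability at least $1/2$. By \eqref{eq:length}, $\P(n_s>y)\ge1/(y+1)-1/T$ for all $y\ge0$. Since $\zeta\ge1$,
\begin{equation}\label{eq:kill}
P_s\ge\frac12\P\Bigl(n_s>\frac{4\zeta^2}{u^2}\Bigr)\ge\frac{u^2}{2(u^2+4\zeta^2)}-\frac1{2T}\ge\frac{\psi(u)}{10\zeta^2}-\frac1{2T}.
\end{equation}
The final bound is trivially true for $u=0$.

Because $(1-P)e^P\le1$, the process
\[
\I(\bphi'\text{ has not failed in epochs }1,\dots,s)\,\exp(P_1+\dots+P_s)
\]
is a nonnegative supermartingale that starts at $1$. By Ville's maximal inequality, it ever reaches $e^\kappa$ with probability at most $e^{-\kappa}$. Take a union bound over $i,c,\bphi'$ and use \eqref{eq:kill}. Except with probability $1/T$, for every $s\le T$, every $\bphi'$ that has not failed before epoch $s$ satisfies
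\begin{equation}\label{eq:grid}
\sum_{s'<s:\ a_i^{(s')}=c}\psi(\bphi'^\top\bmu_{\ba^{(s')}})\le10\zeta^2(\kappa+1/2).
\end{equation}

Now let $\bphi\in\mathcal C^s_{i,c}$, and round its entries toward zero to obtain $\bphi'\in\Phi_i'$. Then $\|\bphi-\bphi'\|_1\le1/(2\Gamma\sqrt T)$. By \eqref{eq:zbound}, rounding changes each test statistic by at most $\zeta/\sqrt T$. Hence $\bphi'$ has not failed before epoch $s$, and \eqref{eq:grid} applies. Rounding changes each mean residual by at most $1/(2\sqrt T)$, and $\psi(u+v)\le2\psi(u)+2v^2$. This proves (b) with $\beta=20\zeta^2(\kappa+1)$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:potential}}\label{app:potential}
Put each index in a random set $S$ independently with probability $1/(2\beta)$. Define
\[
\bm V_s=Y^{-2}\bm I+\sum_{s'\in S,\ s'<s}\bmu^{s'}(\bmu^{s'})^\top,\qquad
v_s=\min\{1,(\bmu^s)^\top\bm V_s^{-1}\bmu^s\}.
\]
Fix $s$. By Markov's inequality, $\sum_{s'\in S,\,s'<s}\psi(\langle\bphi^s,\bmu^{s'}\rangle)<1$ with probability at least $1/2$. On this event no term is truncated, so $(\bphi^s)^\top\bm V_s\bphi^s\le2$. The Cauchy--Schwarz inequality then gives $\psi(\langle\bphi^s,\bmu^s\rangle)\le2v_s$. The left side is deterministic, so it is at most $4\E v_s$.

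The variable $v_s$ is independent of the event $s\in S$, so $\sum_s\E v_s=2\beta\,\E\sum_{s\in S}v_s$. For $s\in S$ we have $\det\bm V_{s+1}/\det\bm V_s=1+(\bmu^s)^\top\bm V_s^{-1}\bmu^s$. Using $\min\{1,y\}\le2\ln(1+y)$,
\[
\sum_{s\in S}v_s\le2\ln\frac{\det\bm V_{n+1}}{\det\bm V_1}\le2D\ln(1+nX^2Y^2).
\]
Combining these bounds proves the lemma. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Work on the event of Lemma~\ref{lem:survive}, and write $W_{s,i}=w^s_{i,a_i^{(s)}}(\bmu_{\ba^{(s)}})$. Part (a) and Proposition~\ref{prop:value} give $U^s(\ba)\ge r_{\ba}$ for all $\ba$. The vector $\bmu_{\ba^{(s)}}$ is feasible in \eqref{eq:index}, so
\[
r^*\le U^s(\ba^{(s)})\le r_{\ba^{(s)}}+\Bigl(\sum_iW_{s,i}^2\Bigr)^{1/2}.
\]
If all $W_{s,i}\le1$, this gives $\Delta(\ba^{(s)})^2\le\sum_i\psi(W_{s,i})$. Otherwise that sum is at least $1$, while $\Delta\le2$. In both cases
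\begin{equation}\label{eq:gapwidth}
\Delta(\ba^{(s)})^2\le4\sum_i\psi(W_{s,i}).
\end{equation}

Fix $i,c$ and consider the epochs with $a_i^{(s)}=c$. In each, choose $\bphi^s\in\mathcal C^s_{i,c}$ attaining $W_{s,i}$. Restrict all vectors to the coordinates $\{0,i\}\cup\Ph_i$. By Lemma~\ref{lem:survive}(b), Lemma~\ref{lem:potential} applies along each sample path, with $D=|\Ph_i|+2$, $X^2=(N+1)\Gamma^2$ and $Y^2=(N+1)\Gamma^4$. Summing over $i,c$ and using \eqref{eq:gapwidth},
\[
\sum_{s\le T}\Delta(\ba^{(s)})^2\le128\beta(2N+M)\ln\bigl(1+T(N+1)^2\Gamma^6\bigr)=O(d(N+M)\Lambda^3).
\]
Off the event the sum is at most $4T$, which adds at most $12$ to its expectation. Since $n_s$ is independent of $\ba^{(s)}$,
\[
\E\sum_{t\le T}\Delta(\ba^t)^2\le\E\sum_{s\le T}n_s\Delta(\ba^{(s)})^2\le(1+\ln T)\,\E\sum_{s\le T}\Delta(\ba^{(s)})^2 .
\]
This proves \eqref{eq:squares}. The other claims follow from the Cauchy--Schwarz inequality and from $\Delta\le\Delta^2/\Delta_{\min}$. \hfill$\blacksquare$

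\section{A Family of Hard Models}\label{app:family}
Fix integers $K\ge32$ and $J,\ell\ge1$, an even $q\ge2$, and $p=J\ell$, with $4qp+3K+1\le N$. Cut each word in $[q]^p$ into $J$ segments of $\ell$ letters. Let $\mathcal W_0$ be the set of words in which every segment has an even sum, and $\mathcal W_1$ the set in which every segment has an odd sum.

The model consists of a router, $K$ blocks and an output stage. There are two roots $o,o'$. We set $\nu_o=1$, and all other noise means are zero. The blocks have noise variance $1$, and all other nodes have noise standard deviation $\tau=N^{-2}$. Equations below omit the noise terms, and unused nodes are isolated.

\emph{Router.} A \emph{splitter} attached to a node $u$ consists of two new nodes, $u'=a_{u'}u$ and $u''=u-u'$. It passes the value of $u$ to the output chosen by the agent. Each position $g\in[p]$ has two state nodes $(u^0,u^1)$, which are $(o,o')$ at the first position of a segment.
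\begin{itemize}
\item If $g$ is not last in its segment, attach to each $u^\alpha$ a splitter with outputs $u^{\alpha0},u^{\alpha1}$. Create $v^0=u^{00}+u^{10}$ and $v^1=u^{01}+u^{11}$. The next state nodes are $(u^{00}+u^{11},\,u^{01}+u^{10})$.
\item If $g$ is last in its segment, create copies $v^0=u^0$ and $v^1=u^1$.
\item Attach to each $v^\alpha$ a tree of $q/2-1$ splitters. Its leaves are the \emph{features} $f_{g,j}$, for $j\in[q]$ with $j\equiv\alpha\pmod 2$.
\end{itemize}
Each position uses at most $2q+4\le4q$ new nodes, all of in-degree at most $2$. At each position one state node has mean $1$ and the other has mean $0$. The index of the former is the parity of the letters chosen so far in the segment, and the last letter is forced to have that parity. Hence each intervention determines a word $\omega(\ba)\in\mathcal W_0$ with
\[
\E_{\ba}f_{g,j}=\I(\omega_g(\ba)=j),
\]
and every word of $\mathcal W_0$ occurs.

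A unit added to the noise of a router node travels in the same way, leaving each splitter by one output, and changes each router node by $0$ or $1$. The only exception is a unit added at a first output $u'$. This also adds $-1$ at $u''$, so its effect is a difference of two such patterns. Flow weights within the router therefore lie in $[-1,1]$, and each router node has variance at most $N\tau^2$.

\emph{Blocks.} Block $b\in[K]$ is a single node $y_b$. Without intervention it is pure noise. Under intervention it is a nonnegative combination of $o$ and the features, with weight at least $1/2$ on $o$ and total weight at most $1$. Let $h_b(\ba)\in[1/2,1]$ be the mean of this combination, which depends only on $\omega(\ba)$, and let $H_b=\max_{\ba}h_b(\ba)$.

\emph{Output.} A chain of $K-1$ nodes starts from $y_1$. Each copies its predecessor or, under intervention, the next block. The chain thus outputs a block $y_{b(\ba)}$ of the agent's choice. A second chain of $K-1$ nodes adds up the blocks. The reward is
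\[
x_N=\frac12y_{b(\ba)}-\frac1{4K}\sum_by_b .
\]

The construction uses at most $4qp+3K+1$ nodes, and only blocks can have in-degree above $2$. The mean reward lies in $[-1/4,1/2]$. The flow weight to the reward has magnitude at most $1/2$ from the chosen block, $1/(4K)$ from any other block, and $1$ from every remaining node. The reward variance is therefore at most $1/4+1/(16K)+N\tau^2\le1$, which gives (A2). All weights have magnitude at most $1$ and every node has root mean square at most $3K+1$, so (A3) holds for $\Gamma\ge N^2$.

\begin{lemma}\label{lem:gap}
Let $A$ be the set of blocks on which $\ba$ intervenes. Then $\Delta(\ba)\ge(|A|-1)/(8K)$. Moreover, if $0<\gamma\le1/(2K)$ and $H_b\ge H_{b'}+\gamma$ for all $b'\ne b$, then
\[
\Delta(\ba)\ge\frac\gamma4\max\{|A\setminus\{b\}|,\ \I(b\notin A)\}.
\]
\end{lemma}
\begin{IEEEproof}
With $\chi=\frac12-\frac1{4K}\ge\frac14$,
\[
r_{\ba}=\chi\,h_{b(\ba)}(\ba)\,\I(b(\ba)\in A)-\frac1{4K}\sum_{b'\in A\setminus\{b(\ba)\}}h_{b'}(\ba),
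\]
and so $r^*=\chi\max_{b'}H_{b'}$. Each block in $A\setminus\{b(\ba)\}$ costs at least $1/(8K)$, which proves the first claim. For the second, this cost is at least $\gamma/4$. In addition, unless $b(\ba)=b\in A$, the first term is at most $r^*-\gamma/4$.
\end{IEEEproof}

Below, $T_b$ is the number of steps at which block $b$ is intervened on.

\section{Proof of Theorem~\ref{thm:fp}}\label{app:fp}
\begin{lemma}\label{lem:parity}
A learner makes at most $n$ adaptive queries $\omega\in[q]^p$ about a hidden word $\xi$. Each is answered by $\eta\sum_g\I(\omega_g=\xi_g)$ plus independent $\Gsn(0,1)$ noise. If $\eta^2n\ell\le q/256$, then the laws of its transcript for $\xi$ uniform on $\mathcal W_0$ and for $\xi$ uniform on $\mathcal W_1$ are within total variation distance $J16^{-\ell}$.
\end{lemma}
\begin{IEEEproof}
The segments are independent under both priors. Change their parities one at a time, conditioning on the other segments and on the learner's randomness. It then suffices to prove the bound $16^{-\ell}$ for one segment and a deterministic learner making exactly $n$ queries. We may give the learner the $\ell$ separate answers $\eta\I(\omega_g=\xi_g)+\Gsn(0,1/\ell)$, with independent noises, because their sum has the law of the original answer.

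Put the uniform prior on $[q]^\ell$, under which the two parities are equally likely. The likelihood factors over letters, so the posterior after $t$ queries is a product $\prod_g\pi_g^t$. Let $V_0(\pi)=|\sum_j(-1)^j\pi(j)|$. The distance to be bounded is the expected absolute posterior bias of the parity, namely $\E\prod_gV_0(\pi^n_g)$.

For a single letter define $V_{t+1}(\pi)=\max_j\E V_t(\pi')$, where $\pi'$ is the posterior obtained from $\pi$ after querying $j$. Given the past, the next $\ell$ answers are independent. Hence $\prod_gV_{n-t}(\pi^t_g)$ is a supermartingale, and the distance is at most $V_n(\mathrm{uniform})^\ell$.

The number $V_n(\mathrm{uniform})$ is the total variation distance between the transcripts for a uniform even letter and a uniform odd letter, under some one-letter strategy. For that strategy, let $P_j$ be the law when the letter is $j$, let $P_0$ be the law when all answers are pure noise, and let $n_j$ count the queries to $j$. Then $\mathrm{KL}(P_0\|P_j)=\ell\eta^2\E_0[n_j]/2$. The triangle, Pinsker and Jensen inequalities give
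\[
V_n(\mathrm{uniform})\le\frac2q\sum_j\mathrm{TV}(P_j,P_0)\le\frac\eta q\sum_j\sqrt{\ell\,\E_0n_j}\le\eta\sqrt{\ell n/q}\le\frac1{16}.
\]
\end{IEEEproof}

\emph{Parameters.} Let $N\ge512$ and set
\begin{gather*}
p_0=\min\{d-1,\lfloor N/256\rfloor\},\qquad \ell=\lceil\log_2(p_0+1)\rceil,\qquad J=\lfloor p_0/\ell\rfloor,\qquad p=J\ell,\\
q=2\Bigl\lceil\frac M{32Np}\Bigr\rceil,\qquad K=\min\Bigl\{\Bigl\lfloor\frac N8\Bigr\rfloor,\Bigl\lfloor\frac M{4qp}\Bigr\rfloor\Bigr\},\qquad \eta=\frac1{64}\sqrt{\frac{qK}{\ell T}} .
\end{gather*}
Since $1\le\ell\le p_0$, we have $d/1024\le p\le d-1$. Also $\ell\le\log_2(2d)$, and $J\le2^\ell-1$ gives $J16^{-\ell}\le1/16$. Next,
\[
\frac M{16N}\le qp\le\frac M{16N}+2p\le\frac N8,
\]
so $4qp+3K+1\le N$. If $q=2$ then $M/(4qp)\ge32$, and if $q>2$ then $qp\le M/(8N)$. In both cases $K\ge32$, and it follows that $M/256\le Kqp\le M/4$. Finally, $T\ge N^5$ gives $\eta p\le1/(2K)$.

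\emph{Models.} Give each block a word $\xi_b\in[q]^p$ and the interventional equation
\[
y_b=\frac12\,o+\eta\sum_{g=1}^pf_{g,\xi_{b,g}} .
\]
Its in-degree is $p+1\le d$. Let $\Gh$ contain the edges that do not depend on the words, together with all edges from features to blocks. This graph is acyclic and has no false negative. It has at most $8qp+5K+Kqp\le4Kqp\le M$ edges.

If $\xi_b\in\mathcal W_0$, then $H_b=1/2+\eta p$. If $\xi_b\in\mathcal W_1$, every playable word differs from it in each segment, so $H_b\le1/2+\eta p-\gamma$, where $\gamma=\eta J\le1/(2K)$.

Fix a policy. Let $\P_0$ be the law of the interaction when the words are independent and uniform on $\mathcal W_1$. Let $\P_b$ be the same law except that $\xi_b$ is uniform on $\mathcal W_0$. We show that the average regret under one of these laws is at least $\gamma T/16$.

If $\E_0\sum_bT_b>2T$, Lemma~\ref{lem:gap} gives average regret at least $T/(8K)\ge\gamma T/4$. Otherwise, some $b$ has $\E_0T_b\le2T/K$. With $n=\lfloor16T/K\rfloor\le T/2$, Markov's inequality gives $\P_0(T_b\le n)\ge7/8$. This event is determined by the history stopped when the policy selects its $(n+1)$-th intervention on $b$, before it sees the outcome. Note that $\eta^2n\ell\le q/256$.

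Modify the equation of this one block by replacing each feature with its mean. The stopped history of the modified system can be simulated from $n$ queries of Lemma~\ref{lem:parity} and independent randomness. Its laws under the two priors are therefore within distance $1/16$.

The modification affects only the conditional law of $y_b$, which has unit variance, and does so at no more than $n$ steps. At each, it shifts the conditional mean by a variable with second moment at most $\eta^2p^2N\tau^2$. By the chain rule, the relative entropy between the original and modified stopped histories is at most
\[
\frac{n\eta^2p^2N\tau^2}2\le\frac{qp^2N\tau^2}{512}\le\frac1{512}.
\]
By Pinsker's inequality they are within distance $1/32$, under either prior. Hence $\P_b(T_b\le n)\ge\frac78-\frac1{16}-\frac2{32}=\frac34$. By Lemma~\ref{lem:gap}, the average regret under $\P_b$ is at least $\frac34\cdot\frac T2\cdot\frac\gamma4\ge\gamma T/16$.

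Thus some model has regret at least
\[
\frac{\gamma T}{16}=\frac{\sqrt{p\cdot Kqp\cdot T}}{1024\,\ell^{3/2}}\ge c_0\frac{\sqrt{dMT}}{\ln^{3/2}(2d)} .
\]
\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:fn}}\label{app:fn}
(a) Use Appendix~\ref{app:family} with $J=\ell=1$, $K=\lfloor N/8\rfloor$ and $q=2\lfloor N/16\rfloor$. Put
\[
\gamma=\frac{(K-1)q}{256\rho}.
\]
Since $\rho\ge\sqrt{NT}\ge N^3$, we have $\gamma\le1/(2K)$. In the null model, the interventional equations are $y_1=(\frac12+\gamma)o$ and $y_b=\frac12o$ for $b\ge2$. Let $\Gh$ be its graph, which does not depend on $\rho$. For $b\ge2$ and even $j$, model $(b,j)$ adds the term $2\gamma f_{1,j}$ to the interventional equation of $y_b$. It has exactly one more edge and in-degree at most $2$. Block $1$ leads by $\gamma$ in the null model, and block $b$ leads by $\gamma$ in model $(b,j)$.

The null regret is at most $\rho$. By Lemma~\ref{lem:gap}, some $b\ge2$ therefore has $\E_0T_b\le4\rho/(\gamma(K-1))$. Under any intervention, $\sum_j\E f_{1,j}^2\le1+qN\tau^2\le2$. The chain rule gives
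\[
\sum_{j\text{ even}}\mathrm{KL}(\P_0\|\P_{b,j})\le\frac{(2\gamma)^2}2\cdot2\,\E_0T_b .
\]
Hence some even $j$ has relative entropy at most $32\gamma\rho/((K-1)q)=1/8$, and total variation distance at most $1/4$. Since $\rho^2\le N^2T$,
\[
\P_0(T_b>T/2)\le\frac{2\E_0T_b}T\le\frac{2048N^2}{(K-1)^2q}\le\frac14
\]
for $N\ge N_0$. Thus $\P_{b,j}(T_b\le T/2)\ge1/2$. By Lemma~\ref{lem:gap}, the regret in model $(b,j)$ is at least $\gamma T/16\ge c_0N^2T/\rho$.

(b) Take the models of Appendix~\ref{app:fp} with $d=k+1$ and $M=N^2$, and delete from the estimate all edges from features to blocks. Every remaining edge is a true edge, and each node lacks at most $p\le k$ parents. The lower bound applies to every policy on these models, so it still holds. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:frontier}}\label{app:frontier}
Let $T_1=\lceil\rho^2/Q_1\rceil\le T$ and $\lambda=T\sqrt{Q_1/T_1}$, so that $\sqrt T\le\lambda\le Q_1T/\rho$. The policy has three phases and stops at the horizon. Both copies of Algorithm~\ref{alg:main} use the parameter $T$.
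\begin{enumerate}
\item Run Algorithm~\ref{alg:main} with the complete graph for $T_1$ steps. Let $\hat r$ be the average observed reward.
\item Run a fresh copy with $\Gh$. Let $D_n$ be the sum of $\hat r-x_N^t$ over its first $n$ steps, and stop as soon as $D_n>\lambda$.
\item At each remaining step, replay the intervention of a uniformly random step of phase 1.
\end{enumerate}

Let $\bar r$ be the average of $r_{\ba^t}$ in phase 1. Put $Y=T(r^*-\bar r)\in[0,2T]$ and $Z=T|\hat r-\bar r|$. By Theorem~\ref{thm:upper}, $\E Y\le\lambda$, and phase 1 has expected regret at most $\min\{2T_1,\sqrt{Q_1T_1}\}\le2\rho$. The reward noises are conditionally centered Gaussians of variance at most $1$. Therefore $\E Z\le\lambda$ and
\[
\P(Z>\lambda/2)\le2e^{-Q_1/8}\le2/T .
\]

Imagine that the second copy runs to the horizon without being stopped. Let $R'_n$ be the sum of its first $n$ gaps, and $R'$ the sum of all of them. Let $S_n$ be the sum of its first $n$ reward noises, and $W=\max_n|S_n|$. These variables are independent of phase 1, and Doob's inequality gives $\E W\le2\sqrt T$. By definition,
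\begin{equation}\label{eq:deficit}
R'_n=n(r^*-\hat r)+D_n+S_n .
\end{equation}

\emph{Arbitrary model.} Applying \eqref{eq:deficit} just before the last step of phase 2 bounds the regret of that phase by $Y+Z+\lambda+W+2$. Given the first two phases, phase 3 has expected regret at most $Y$. The total is $O(\rho+\lambda)$, which is $O(Q_1T/\rho)$ because $\rho^2\le Q_1T$.

\emph{No false negative.} Now Theorem~\ref{thm:upper} gives $\E R'\le\sqrt{Q_0T}\le\rho$, which bounds the regret of phase 2. Since $\bar r\le r^*$, \eqref{eq:deficit} gives $D_n\le R'+Z+W$. Phase 3 is therefore entered only if $R'+W>\lambda/2$ or $Z>\lambda/2$. By independence and Markov's inequality, its expected regret is at most
\[
\E[Y]\,\P(R'+W>\lambda/2)+2T\,\P(Z>\lambda/2)\le2(\rho+2\sqrt T)+4=O(\rho).
\]
\hfill$\blacksquare$

\end{document}
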